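# Coordinating Langevin Noise for Provably Faster Mean-Field Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory treats a two-layer network trained by noisy gradient descent as $N$ interacting Langevin particles, which approach their infinite-width limit at the Monte Carlo rate $N^{-1/2}$. Coupling the particles' noise helps in experiments. However, existing guarantees give constant factors, or exponents that fall back to $1/2$ as the dimension grows. We introduce *Balanced Langevin*, which couples the noise using the coordinated pair balancing of CD-GraB. Every particle still receives exactly Gaussian noise and computes one gradient per step. For smooth Barron-type models, the error is $O(\log N/N)$ with no dependence on the dimension. The exponent is optimal, and no jointly Gaussian coupling improves on $N^{-1/2}$.

## 1 Introduction

Systems of $N$ Langevin particles are a basic tool in learning theory. With interaction, they model the neurons of a wide network [14]. Without it, they are parallel MCMC chains. In both cases one reads off an average over the particles, and independent noise makes that average fluctuate by $N^{-1/2}$. Accuracy $\epsilon$ therefore costs $\epsilon^{-2}$ neurons or chains.

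The infinite-particle limit prescribes the law of each particle's noise, but it leaves the joint law free. Antithetic couplings [6, 9, 16] and quasi-Monte Carlo methods [10, 13] exploit this freedom. For mean-field systems, Ben Rached et al. [3] observe numerically that coupled noise doubles the convergence exponent, and they prove this in a simplified model without diffusion. To our knowledge, the following problem has remained open:

> *Can the noise of $N$ Langevin particles be coupled, step by step, so that the error is of order $1/N$ regardless of the dimension?*

We answer yes, up to one logarithm. Our starting point is CD-GraB, the distributed example-ordering method of Cooper et al. [5]. Its workers cannot exchange data, yet their errors cancel, because one running sum decides between the two members of every worker's pairs. We let particles play the role of workers and candidate moves the role of examples. **The resulting error is $O(\log N/N)$, with constants independent of the dimension and of the number of training examples.**

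Our contributions are:

- A time-homogeneous coupling in which each particle's noise is exactly Gaussian given the past of the whole system. For small steps, it only flips signs (Section 3).
- A $\log N/N$ bound on every finite time horizon, which is uniform in time under strong weight decay (Section 4).
- Consequences for two-layer networks and for samplers, and lower bounds that match the exponent (Section 5).

## 2 Preliminaries and Related Work

We first define the particle system, then review what is known about its error and describe the part of CD-GraB that we use.

**Particles and their limit.** Let $z\sim\mathcal D$ be a data point, $\phi_z:\mathbb R^d\to\mathbb R$ a neuron, and $\ell_z$ a loss. Write $\mu(g)=\int g\,d\mu$. The risk and the drift are

$$\mathcal R(\mu)=\mathbb E_z\,\ell_z(\mu(\phi_z)),\qquad b(x,\mu)=-\mathbb E_z\big[\ell_z'(\mu(\phi_z))\nabla\phi_z(x)\big].$$

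Fix a step size $h$ and weight decay $\lambda\ge0$, and put $\alpha=1-\lambda h$. All particles start at one point $x_0$ and follow

$$X^i_{k+1}=\alpha X^i_k+h\,b(X^i_k,\nu_k)+\zeta^i_k,\qquad \zeta_k^i\sim\mathcal N(0,2hI),\qquad \nu_k=\frac1N\sum_{i=1}^N\delta_{X_k^i}.\tag{1}$$

The temperature is absorbed into $\ell_z$, $\lambda$ and $h$. The mean-field limit starts at $\mu_0=\delta_{x_0}$, and $\mu_{k+1}$ is the law of $\alpha X+hb(X,\mu_k)+\zeta$ for independent $X\sim\mu_k$ and $\zeta\sim\mathcal N(0,2hI)$. We study the error $\Delta_k=\nu_k-\mu_k$. If the losses are affine, the particles do not interact and (1) is the unadjusted Langevin algorithm.

**Independent noise.** Mei et al. [14] prove dimension-free bounds of order $N^{-1/2}$ on finite horizons. Later work gives time-uniform guarantees for convex losses [4, 15], again with mean squared error of order $1/N$. The *bias* of $\nu_k(f)$ is often $O(1/N)$ [7], so the fluctuation of a single run is the bottleneck.

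**Coupled noise.** Antithetic chains [6] rely on monotonicity. Nüsken and Pavliotis [16] formulate the search for the best coupling as an optimization problem, and Farell [9] studies Langevin chains whose noises have a fixed correlation matrix. Array-RQMC [13] has improved rates for one-dimensional chains. Sequential quasi-Monte Carlo has mean squared error $o(1/N)$ [10], and a variant attains $N^{-1-4/(d(d+4))}$ [19].

**Compression.** Sequential kernel herding [12] has fast rates for finite-dimensional kernels. Kernel thinning [8] finds $N$ points with error $\tilde O(1/N)$ per test function, starting from $N^2$ samples. For (1), this would mean training a network of width $N^2$ and compressing it afterward.

### 2.1 CD-GraB: Local pairs and one running sum

CD-GraB [5] groups each worker's gradients into pairs and gives the two members of a pair opposite signs. The signs come from a self-balancing walk [1, 8] on the pair differences, with a single running sum shared by all workers.

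We use three features of this design. Every decision stays inside one worker. Taking differences removes the need to know a mean. Finally, the shared sum makes the total imbalance nearly independent of the number of workers.

## 3 Balanced Langevin: A Provably Accurate Coupling for Particle Systems

We describe two obstacles to using this idea in (1), resolve each, and then give the algorithm.

### 3.1 Issues with balancing in the particle setting

First, there is no fixed list of examples to reorder. Each particle needs a fresh move with the right law.

Second, **the vectors that should be balanced are not available**. A move matters through its effect on future observables, and there is no previous epoch from which to estimate that effect. A nonlinear drift also keeps turning an observable into new functions. Balancing all smooth functions at once would bring back the dependence on $d$.

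### 3.2 Our solution: candidate pairs and an invariant law of frequencies

**Pairs of candidate moves.** Each particle proposes two Gaussian moves, and Algorithm 1 selects one. Each sign on its own is a fair coin, so the selected move is still Gaussian.

> **Algorithm 1: PairBalance** (after [1, 5, 8])
>
> **Input:** pair differences $v_1,\dots,v_n$ in a Euclidean space.
>
> 1. Set $R=\max_p|v_p|$, $\tau=10\log(2n)$ and $w=0$.
> 2. For $p=1,\dots,n$:
>    - Let $t$ be $\langle w,v_p\rangle/(2\tau R^2)$ clipped to $[-1,1]$, with $t=0$ if $R=0$.
>    - Set $s_p=+1$ with probability $(1-t)/2$, and $s_p=-1$ otherwise.
>    - Update $w\leftarrow w+s_pv_p$.
>
> **Return:** $s_1,\dots,s_n$.

**Waves.** For $\eta\in\mathbb R^d$, define the 1-Lipschitz function

$$e_\eta(x)=\frac{e^{\mathrm i\eta\cdot x}-1}{|\eta|},\qquad e_0=0.$$

Following Barron [2], a random pair $(\eta,G)\in\mathbb R^d\times\mathbb C$ *represents* a real function $g$ if $g(x)-g(0)=\mathbb E[Ge_\eta(x)]$ for all $x$. For a law $Q$ on $\mathbb R^d$, let

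$$\|g\|_Q^2=\inf\{\mathbb E|G|^2:(\eta,G)\text{ represents }g,\ \eta\sim Q\},\qquad \|g\|_B=\inf_Q\|g\|_Q.$$

Then $\operatorname{Lip}(g)\le\|g\|_B\le\|g\|_Q$.

**Choosing the waves.** Suppose the neurons have frequencies with law $\rho$ and the loss derivatives are bounded by $L$, as made precise in Section 4. One step of the dynamics acts on a wave in three ways:

- weight decay shrinks its frequency;
- the drift adds frequencies from $\rho$;
- the interaction creates new waves with frequencies from $\rho$.

We imitate these effects with a Markov chain on frequencies:

$$\eta\ \longmapsto\ \begin{cases}\omega_0&\text{with probability }hL,\\ \alpha\eta+\omega_1+\dots+\omega_J&\text{otherwise,}\end{cases}\qquad J\sim\operatorname{Poisson}(hL^2),\quad\omega_l\overset{\text{iid}}\sim\rho.\tag{2}$$

**From now on, $Q$ is the stationary law of (2).** To sample it, start from $\rho$ and apply the second branch $j$ times, where $j\ge0$ has probability $hL(1-hL)^j$. This takes at most $1+L$ draws from $\rho$ on average. We will show that the dynamics increases $\|\cdot\|_Q$ at a dimension-free rate, so balancing waves from $Q$ controls future observables too.

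### 3.3 The complete algorithm

> **Algorithm 2: One step of Balanced Langevin**
>
> 1. Particle $i$ computes its center $y^i=\alpha X_k^i+hb(X_k^i,\nu_k)$.
> 2. It draws $2^r$ independent candidates from $\mathcal N(y^i,2hI)$, where $r=\lceil\log_2N\rceil$.
> 3. For $j=r-1,\dots,0$:
>    - Each particle pairs its consecutive candidates. This gives $n_j=2^jN$ pairs $(x_p,x_p')$ in total.
>    - Draw $M_j=\lceil N/2^j\rceil$ fresh features $\psi_l=e_{\eta_l}$, with independent $\eta_l\sim Q$.
>    - Run Algorithm 1 once on all the vectors $v_p=M_j^{-1/2}\big(\psi_l(x_p)-\psi_l(x'_p)\big)_{l\le M_j}$.
>    - Keep $x_p$ if $s_p=+1$, and keep $x_p'$ otherwise.
> 4. Particle $i$ moves to its last remaining candidate.

We identify $\mathbb C^M$ with $\mathbb R^{2M}$. There is also a **sign-flip variant**, which takes $r=1$ and the two candidates $y^i\pm\zeta^i$, with independent $\zeta^i\sim\mathcal N(0,2hI)$.

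Both versions use $N$ gradient evaluations per step. Coordination adds $O(N^2\log N)$ wave evaluations. Our savings are therefore in width and gradient evaluations, and we do not claim savings in total arithmetic.

## 4 Convergence Analysis

Throughout, $N\ge2$, $C$ denotes an absolute constant, and $\|\cdot\|_2,\|\cdot\|_4$ are the $L^2$ and $L^4$ norms of random variables. We need the following form of the known guarantee for the walk.

**Theorem 1** (after [1, 8, 11])**.** *For fixed inputs, the signs of Algorithm 1 satisfy $\mathbb Es_p=0$. For every vector $u$ and all real $a_1,\dots,a_n$,*

$$\Big\|\sum_ps_p\big(\langle u,v_p\rangle+a_p\big)\Big\|_4^2\le C\log(2n)\Big(R^2|u|^2+\sum_pa_p^2\Big).$$

We make two assumptions on the model.

**Assumption 1 (Barron neurons).** There is a random triple $(z,\omega,c)$, with $z\sim\mathcal D$ and $\omega\sim\rho$, such that

$$\phi_z(x)=\mathbb E[c\,e_\omega(x)\mid z],\qquad\mathbb E\big[|c|^2(1+|\omega|^2)\mid z\big]\le1.$$

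The triple $(z,-\omega,\bar c)$ has the same law as $(z,\omega,c)$.

**Assumption 2 (Smooth losses).** For some $L\ge1$, we have $|\ell_z'|,|\ell_z''|,|\ell_z'''|\le L$ on an interval containing the range of $\phi_z$. The step size satisfies $h(L^2+\lambda)\le1/4$.

The normalization and the condition $\phi_z(0)=0$ can be arranged by rescaling and shifting the argument of $\ell_z$. The symmetry can be arranged by flipping a fair coin. No convexity is assumed.

For $K$ steps, put

$$T=hK,\qquad\gamma=4L^2-\lambda,\qquad\Lambda=\max\Big\{1,\ e^{\gamma T},\ h\sum_{j=0}^Ke^{\gamma hj}\Big\}.$$

We always have $\Lambda\le(1+T)e^{4L^2T}$. If $\lambda\ge5L^2$, then $\Lambda\le2$ for every $K$.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 2. Given the history of all particles up to step $k$, each noise vector $\zeta_k^i$ has law $\mathcal N(0,2hI)$. For every $K$ and every $f$,*

$$\big\|\nu_K(f)-\mu_K(f)\big\|_2\le CL^3\Lambda^5\,\|f\|_Q\,\frac{\log N}{N}.$$

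*The same holds for the sign-flip variant after adding $2\Lambda\|f\|_Q\sqrt{h/N}$ to the bound.*

The algorithm knows neither $f$ nor $K$. When $h\le1/N$, **flipping signs alone achieves the full rate**. The proof also allows the losses to vary deterministically with the step. Setting them to zero for an initial period gives a Gaussian initialization.

## 5 Balanced Langevin in Use: Networks, Samplers, and Lower Bounds

**Two-layer networks.** Let $z$ consist of a label and an input $a$ with $|a|\le1$. Let $\phi_z(x)=\sigma(a\cdot x)$, where $\sigma'$ lies in the Sobolev space $H^2(\mathbb R)$. This includes tanh and the sigmoid. Take $\omega=\xi a$, where $\xi$ is an independent standard Cauchy variable.

**Corollary 1.** *After normalization, these neurons satisfy Assumption 1. Under Assumption 2,*

$$\|\mathcal R(\nu_K)-\mathcal R(\mu_K)\|_2\le C'\,\frac{\log N}N.$$

*If $\mathcal D$ is uniform on $n$ examples, then every training output satisfies $\|\Delta_K(\phi_z)\|_2\le C'\sqrt n\log N/N$. The constant $C'$ depends only on $L$, $\lambda$ and $\Lambda$.*

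Thus a single run of width $\tilde O(1/\epsilon)$ reproduces the infinite-width risk to accuracy $\epsilon$. The corresponding width for independent noise is of order $1/\epsilon^2$.

**Sampling over long horizons.** Without interaction, every particle is an exact unadjusted Langevin chain. Let $\mathsf P$ be its transition operator. Here we can drop the requirement of strong weight decay.

**Theorem 3.**

*(a) Suppose Assumptions 1 and 2 hold with affine losses. Suppose $\|f\|_Q\le1$ and $\operatorname{Lip}(\mathsf P^jf)\le C_0e^{-\kappa hj}$ for all $j$, where $C_0\ge1$ and $\kappa>0$. Then Algorithm 2 satisfies*

$$\sup_K\mathbb E\,\Delta_K(f)^2\le CC_0^2\Big(1+\frac1\kappa\Big)\frac{\log^2N}{N^{1+\theta}},\qquad\theta=\frac{\kappa}{2\kappa+8L^2}.$$

*(b) Let the centers be $y^i=X_k^i-h\nabla V(X_k^i)$, for any $V$ with $\kappa I\preceq\nabla^2V\preceq h^{-1}I$ and $0<\kappa h<1$. Fix $K$ and any law $\rho$. With features obtained by simulating the chain, Algorithm 2 satisfies, for every $f$,*

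$$\mathbb E\,\Delta_K(f)^2\le C\|f\|_\rho^2\,\frac{\log^2N}{\kappa N^2}.$$

Part (b) needs no Fourier assumption on $V$, but its features cost additional gradient evaluations.

**Lower bounds.** Take $x_0=0$, zero losses, $\lambda=0$, $L=1$ and $T=1$. The constant in Theorem 2 is then absolute. Any symmetric $\rho$ is admissible, with $c=0$.

**Theorem 4.** *In this setting:*

*(a) Let $d=1$ and let $\rho$ be uniform on $\{\pm1\}$, so that $\|\cos\|_Q\le\sqrt2$. If the noise variables are jointly Gaussian and each particle has law $\mu_K$, then $\mathbb E\,\Delta_K(\cos)^2\ge1/(3N)$.*

*(b) For every $N$ there are $d$ and $\rho$ with the following property. For the empirical measure $\nu$ of any $N$ random points, some $f$ with $\|f\|_Q\le1$ satisfies*

$$\|\nu(f)-\mu_K(f)\|_2\ge N^{-1}e^{-C\sqrt{\log N}}.$$

Part (a) covers independent noise, antithetic pairs, and every fixed correlation matrix. Part (b) shows that the exponent in Theorem 2 is the best possible for a dimension-free bound.

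## 6 Conclusion and Future Work: Toward Long Horizons at Low Temperature

Coordinated pair balancing improves the dimension-free error of Langevin particles from $N^{-1/2}$ to $N^{-1+o(1)}$ while preserving the law of each particle's noise. Our bounds apply to one observable at a time, and they compare (1) with the limit of the same discrete scheme. We have not run experiments.

The main case left open is an interacting system with weak weight decay over an unbounded horizon. There our constant grows exponentially with $T$. The entropy methods that handle convex losses [4, 15] rely on independent noise, so extending them would need a new argument.

## A Glossary

| Symbol | Meaning |
|---|---|
| $\nu_k,\ \mu_k,\ \Delta_k$ | Empirical measure, mean-field law, and their difference |
| $\rho,\ Q$ | Law of neuron frequencies, and stationary law of (2) |
| $\hat\eta$ | $\eta/\lvert\eta\rvert$, or $0$ if $\eta=0$ |
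| $m$ | $\mathbb E\lvert G\rvert^2$, for a representation $(\eta,G)$ |
| $D$ | $\mathbb E\big[\lvert G\rvert^2(1-e^{-h\lvert\eta\rvert^2})\big]$, for the same representation |
| $\bar g(y)$ | $\mathbb E\,g(y+\zeta)$, with $\zeta\sim\mathcal N(0,2hI)$ |
| $y_k(x)$ | $\alpha x+hb(x,\mu_k)$ |
| $\mathsf P_kg$ | $\bar g\circ y_k$, so that $\mu_{k+1}(g)=\mu_k(\mathsf P_kg)$ |
| $\mathcal M_k(g)$ | One-step error $\frac1N\sum_i\big(g(X^i_{k+1})-\bar g(y^i)\big)$ |

## B Separating Our Contributions from Prior Work

The following ingredients are borrowed:

- Local pairs with a shared running sum come from CD-GraB [5].
- The walk, its sub-Gaussian analysis, and repeated halving come from [1, 8].
- Appending identity coordinates for robustness comes from [11], and random Fourier features come from [20].
- Linearizing the mean-field flow is standard in weak propagation of chaos [7].
- Random processes in frequency space [17] and Barron regularity estimates [18] have been used for other equations.

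What we add is the coupling, the law $Q$ with its stability estimate (Lemmas 2 and 3), and the resulting upper and lower bounds.

## C Proof Results

We analyze the walk (C.1), one step of the coupling (C.2), and the effect of one step on an observable (C.3). We then prove a preliminary bound at the Monte Carlo rate (C.4). Its square controls the nonlinear terms in the main proof (C.5). The results of Section 5 are proved last (C.6).

### C.1 Analyzing the walk

*Proof of Theorem 1.* The update rule is odd in $w$ and starts from $w=0$. Hence $s$ and $-s$ have the same law, and $\mathbb Es_p=0$. If $R=0$, the signs are independent and the bound is Khintchine's inequality.

Suppose $R>0$. Let $\mathbf 1_p$ be the $p$-th basis vector of $\mathbb R^n$, and put

$$\tilde v_p=(v_p/R,\mathbf 1_p)/\sqrt2,\qquad S_p=\sum_{l\le p}s_l\tilde v_l.$$

Then $|\tilde v_p|\le1$. The conditional mean of $s_p$ is $-\langle S_{p-1},\tilde v_p\rangle/\tau$ unless clipping occurs.

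Define an unclipped process by $S'_p=S'_{p-1}+s_p'\tilde v_p$, where $s'_p$ has conditional mean $-\langle S'_{p-1},\tilde v_p\rangle/\tau$. It is a random sign if this mean lies in $[-1,1]$, and it equals the mean otherwise.

We claim that $\mathbb Ee^{\langle U,S_p'\rangle}\le e^{\tau|U|^2/2}$ for all $U$. Put $t=\langle U,\tilde v_p\rangle$. Hoeffding's lemma and induction give

$$\mathbb Ee^{\langle U,S'_p\rangle}\le e^{t^2/2}\,\mathbb Ee^{\langle U-t\tilde v_p/\tau,\,S'_{p-1}\rangle}\le\exp\Big(\frac{\tau|U|^2}2-\frac{t^2}2+\frac{t^2}{2\tau}\Big).$$

Since $\tau\ge1$, the claim follows.

Couple the two processes until the first clipping. They differ with probability at most $2ne^{-\tau/2}=(2n)^{-4}$. Since $|S_n|\le n$, we get $\mathbb E\langle U,S_n\rangle^4\le C\tau^2|U|^4$. Take $U=\sqrt2(Ru,a)$. ∎

### C.2 One step of the coupling

**Lemma 1.** *Condition on the history up to step $k$. Let the features be independent copies of any random 1-Lipschitz function $\psi:\mathbb R^d\to\mathbb C$.*

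*(a) $X_{k+1}^i\sim\mathcal N(y^i,2hI)$. In particular, $\mathbb E\mathcal M_k(g)=0$.*

*(b) $\|\mathcal M_k(g)\|_4\le C\operatorname{Lip}(g)\sqrt{h\log N/N}$.*

*(c) If $g(x)-g(x')=\mathbb E[G(\psi(x)-\psi(x'))]$ for all $x,x'$, and $m=\mathbb E|G|^2$, then*

$$\mathbb E\mathcal M_k(g)^2\le Chm\log^2N/N^2.$$

*For the sign-flip variant with $\psi=e_\eta$, the same holds with $2hD/N$ added in (c).*

*Proof.* (a) Given a round's candidates and features, each survivor is equally likely to be either member of its pair. By induction, every candidate of particle $i$, in every round, has law $\mathcal N(y^i,2hI)$.

For the other parts, let $A_j$ be the average of $g$ over all candidates when each particle has $2^j$ left. With $d_p=g(x_p)-g(x_p')$,

$$\mathcal M_k(g)=(A_r-\mathbb EA_r)+\sum_{j<r}(A_j-A_{j+1}),\qquad A_j-A_{j+1}=\frac1{2n_j}\sum_ps_pd_p.$$

These terms are martingale differences.

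(b) Gaussian concentration bounds the first term in $L^4$ by $C\operatorname{Lip}(g)\sqrt{h/N}$. The points $x_p$ and $x_p'$ have the same Gaussian marginal, so $\|d_p\|_4\le C\operatorname{Lip}(g)\sqrt h$ by the triangle inequality. This does not require them to be independent.

Apply Theorem 1 conditionally, with $u=0$ and $a_p=d_p$, and then use Minkowski's inequality:

$$\|A_j-A_{j+1}\|_4\le C\operatorname{Lip}(g)\sqrt{h\log N/n_j}.$$

Summing over $j$ proves (b).

(c) Since $\operatorname{Lip}(g)^2\le m$, we have $\operatorname{Var}A_r\le2hm/(2^rN)\le2hm/N^2$.

For the later terms, we may replace $G$ by $\mathbb E[G\mid\psi]$. In round $j$, let $G_l$ be the coefficient of $\psi_l$, and set

$$u=M_j^{-1/2}(\overline{G_l})_l,\qquad a_p=d_p-\langle u,v_p\rangle.$$

Given the candidates, $\langle u,v_p\rangle$ is an average of $M_j$ independent unbiased estimates of $d_p$. The features are independent of the candidates, and $\mathbb E|\psi(x_p)-\psi(x_p')|^2\le Ch$ for each fixed $\psi$. Therefore $\mathbb Ea_p^2\le Chm/M_j$.

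Next, fix the features. For a candidate $x$, put

$$Z_x=\frac1{M_j}\sum_l|\psi_l(x)-\mathbb E\psi_l(x)|^2.$$

Gaussian concentration and Jensen's inequality give $\mathbb Ee^{Z_x/(Ch)}\le2$. There are at most $2N^2$ candidates, and $R^2\le4\max_xZ_x$. So $\mathbb E[R^2\mid\text{features}]\le Ch\log N$, and hence $\mathbb E[R^2|u|^2]\le Chm\log N$.

Theorem 1 now yields

$$\mathbb E(A_j-A_{j+1})^2\le Chm\log N\Big(\frac{\log N}{n_j^2}+\frac1{n_jM_j}\Big).$$

Sum over the $r$ rounds, using $n_j=2^jN$ and $n_jM_j\ge N^2$.

In the sign-flip variant, only the bound on $\operatorname{Var}A_r$ changes. Each of its $N$ independent terms has the form

$$\frac{g(y+\zeta)+g(y-\zeta)}2-\bar g(y)=\mathbb E_{\eta,G}\Big[Ge^{\mathrm i\eta\cdot y}\,\frac{\cos(\eta\cdot\zeta)-e^{-h|\eta|^2}}{|\eta|}\Big].$$

With $t=h|\eta|^2$, we have $\operatorname{Var}\cos(\eta\cdot\zeta)=\frac12(1-e^{-2t})^2\le2t(1-e^{-t})$. Jensen's inequality gives $\operatorname{Var}A_1\le2hD/N$. ∎

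### C.3 How an observable changes over one step

Let $(\eta,G)$ represent $g$, with $m$ and $D$ as in the glossary. We may assume $G=0$ when $\eta=0$. Define

$$q_z(x)=\nabla\bar g(y_k(x))\cdot\nabla\phi_z(x),\qquad\vartheta=e^{hL^2}(\alpha^2+h).$$

Assumption 2 gives $\alpha^2\ge1/2$, so $\alpha^2+h\le\alpha^2(1+2h)$. It follows that

$$\tfrac12\le\vartheta\le e^{h(3L^2-2\lambda)}\le4.\tag{3}$$

**Lemma 2.** *The function $\mathsf P_kg$ has a representation $(\eta^+,G^+)$ in which $\eta^+$ is obtained from $\eta$ by the second branch of (2), and*

$$\mathbb E|G^+|^2\le\vartheta(m-D).$$

*Moreover, $|q_z|\le\sqrt m$ and $\|q_z\|_B\le2\sqrt m+2\sqrt{D/h}$.*

*Proof.* Independently of $(\eta,G)$, draw $J\sim\operatorname{Poisson}(hL^2)$ and independent triples $(z_l,\omega_l,c_l)$. Set

$$t_l=\ell'_{z_l}(\mu_k(\phi_{z_l}))\,c_l\,(\eta\cdot\hat\omega_l),\qquad\eta^+=\alpha\eta+\sum_{l\le J}\omega_l,\qquad W=e^{hL^2-h|\eta|^2}\prod_{l\le J}\frac{t_l}{L^2}.$$

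Since $\nabla\phi_z(x)=\mathbb E[\mathrm ic\,\hat\omega e^{\mathrm i\omega\cdot x}\mid z]$, we have $\mathbb E[t_1e^{\mathrm i\omega_1\cdot x}\mid\eta]=\mathrm i\eta\cdot b(x,\mu_k)$. The Poisson generating function gives

$$\mathbb E\big[We^{\mathrm i\eta^+\cdot x}\mid\eta\big]=e^{-h|\eta|^2}e^{\mathrm i\eta\cdot y_k(x)}.\tag{4}$$

Put $B_0=\mathbb E[|t_1|^2\mid\eta]/L^2$ and $B_2=\mathbb E[|t_1|^2|\omega_1|^2\mid\eta]/L^2$. Both are at most $|\eta|^2$. The symmetry in Assumption 1 gives $\mathbb E[|t_1|^2\omega_1\mid\eta]=0$, so the cross terms in $|\eta^+|^2$ contribute nothing below. Summing over $J$,

$$\mathbb E\big[|W|^2\mid\eta\big]=e^{hL^2-2h|\eta|^2+hB_0}\le e^{hL^2},\tag{5}$$

$$\mathbb E\big[|W|^2|\eta^+|^2\mid\eta\big]=e^{hL^2-2h|\eta|^2+hB_0}\big(\alpha^2|\eta|^2+hB_2\big)\le\vartheta|\eta|^2e^{-h|\eta|^2}.\tag{6}$$

Gaussian smoothing multiplies $e^{\mathrm i\eta\cdot y}$ by $e^{-h|\eta|^2}$. So (4) implies

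$$\mathsf P_kg(x)-\mathsf P_kg(0)=\mathbb E\Big[\frac{GW}{|\eta|}\big(e^{\mathrm i\eta^+\cdot x}-1\big)\Big].$$

Take $G^+=GW|\eta^+|/|\eta|$. Inequality (6) gives the stated bound, and it also justifies exchanging the expectations.

The bound $|q_z|\le\sqrt m$ follows from $\operatorname{Lip}(g)\le\sqrt m$ and $\operatorname{Lip}(\phi_z)\le1$. For the last claim, fix $z$ and draw $(\omega,c)$ independently from its conditional law. By (4),

$$q_z(x)=-\mathbb E\big[GWc\,(\hat\eta\cdot\hat\omega)\,e^{\mathrm i(\eta^++\omega)\cdot x}\big].$$

Using $|\eta^++\omega|\le|\eta^+|+|\omega|$ and Assumption 1,

$$\|q_z\|_B\le\big\|GW|\eta^+|\big\|_2+\|GW\|_2.$$

Apply (3), (5), (6) and the inequality $te^{-t}\le1-e^{-t}$. ∎

We next include the interaction. Define the linearized step

$$\mathsf A_kg=\mathsf P_kg-h\,\mathbb E_z[\beta_z\phi_z],\qquad\beta_z=\ell_z''(\mu_k(\phi_z))\,\mu_k(q_z).$$

The coefficients $\beta_z$ do not depend on the particles, and $|\beta_z|\le L\sqrt m$.

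**Lemma 3.** *If $\eta\sim Q$, then $\mathsf A_kg$ has a representation with frequency law $Q$ whose second moment $m'$ satisfies*

$$m'+D/2\le e^{2\gamma h}m.$$

*Proof.* With probability $hL$, use $(\omega,-\beta_zc/L)$ for a fresh triple $(z,\omega,c)$. Otherwise use $(\eta^+,G^+/(1-hL))$. This pair represents $\mathsf A_kg$. Its frequency is one step of (2) from $\eta$, so it has law $Q$.

Let $\vartheta'=\vartheta/(1-hL)\ge1/2$. Lemma 2 gives $m'\le hLm+\vartheta'(m-D)$. Finally, by (3),

$$\vartheta'+hL\le\vartheta'(1+2hL)\le\vartheta e^{4hL}\le e^{2\gamma h}.\qquad∎$$

### C.4 A preliminary bound at the Monte Carlo rate

Write

$$\delta_z=\ell'_z(\nu_k(\phi_z))-\ell_z'(\mu_k(\phi_z)),\qquad\delta b=b(\cdot,\nu_k)-b(\cdot,\mu_k)=-\mathbb E_z[\delta_z\nabla\phi_z].$$

Then $\sup_x|\delta b(x)|\le L\,\mathbb E_z|\Delta_k(\phi_z)|$. The definitions give the exact identity

$$\Delta_{k+1}(g)=\mathcal M_k(g)+\Delta_k(\mathsf P_kg)+I_k(g),\qquad I_k(g)=\nu_k\big(\bar g(y_k+h\,\delta b)-\bar g(y_k)\big).\tag{7}$$

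**Lemma 4.** *Let $\epsilon_k=\sup_{\|g\|_B\le1}\|\Delta_k(g)\|_4$. For all $k\le K$,*

$$\epsilon_k\le\epsilon:=CL\Lambda^2\sqrt{\log N/N}.$$

*Proof.* Put $\gamma'=\frac32L^2-\lambda$. Lemma 2 and (3) give $\|\mathsf P_jg\|_B\le e^{\gamma'h}\|g\|_B$. Also, $\|I_j(g)\|_4\le hL\|g\|_B\,\epsilon_j$, because $\|\phi_z\|_B\le1$.

Iterate (7) back to $\Delta_0=0$. Burkholder's inequality and Lemma 1(b) bound the sum of the martingale terms in $L^4$ by $a=C\Lambda\sqrt{\log N/N}$. Here we used $h\sum_{j\le K}e^{2\gamma hj}\le\Lambda^2$. Thus

$$\epsilon_k\le a+u_k,\qquad u_k=hL\sum_{j<k}e^{\gamma'h(k-1-j)}\epsilon_j.$$

Since $e^{\gamma'h}\ge1/2$, we have $e^{\gamma'h}+hL\le e^{(\gamma'+2L)h}\le e^{\gamma h}$. Hence

$$u_{k+1}=e^{\gamma'h}u_k+hL\epsilon_k\le e^{\gamma h}u_k+hLa.$$

It follows that $u_k\le L\Lambda a$. ∎

### C.5 Proof of Theorem 2

The claim about the noise is Lemma 1(a).

**The linearization error.** Let $g$ have a representation with parameters $m$ and $D$. Then

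$$\|\nabla^2\bar g\|_{\mathrm{op}}\le\mathbb E\big[|G||\eta|e^{-h|\eta|^2}\big]\le\sqrt{m/h}.$$

Taylor's theorem and $L\sqrt h\le1/2$ give

$$\big|I_k(g)+h\,\mathbb E_z[\delta_z\,\nu_k(q_z)]\big|\le\tfrac14hL\sqrt m\;\mathbb E_z\Delta_k(\phi_z)^2.$$

Write $\nu_k(q_z)=\mu_k(q_z)+\Delta_k(q_z)$. Assumption 2 gives

$$|\delta_z|\le L|\Delta_k(\phi_z)|,\qquad\big|\delta_z-\ell_z''(\mu_k(\phi_z))\Delta_k(\phi_z)\big|\le\tfrac L2\Delta_k(\phi_z)^2.$$

Therefore (7) becomes

$$\Delta_{k+1}(g)=\mathcal M_k(g)+\Delta_k(\mathsf A_kg)+E_k(g),\tag{8}$$

where

$$|E_k(g)|\le hL\sqrt m\;\mathbb E_z\Delta_k(\phi_z)^2+hL\,\mathbb E_z\big|\Delta_k(\phi_z)\Delta_k(q_z)\big|.$$

For fixed $z$, both $\phi_z$ and $q_z$ are deterministic functions. Hölder's inequality and Lemmas 2 and 4 yield

$$\|E_k(g)\|_2\le3L\epsilon^2\big(h\sqrt m+\sqrt{hD}\big).\tag{9}$$

**Summing over steps.** By scaling, it suffices to treat an $f$ that has a representation with frequency law $Q$ and second moment at most $1$. Set $g_K=f$ and $g_k=\mathsf A_kg_{k+1}$. Let $m_k$ and $D_k$ belong to the representations given by Lemma 3. With $w_k=e^{\gamma h(K-k)}$, that lemma says

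$$\frac{m_k}{w_k^2}+\frac{D_{k+1}}{2w_k^2}\le\frac{m_{k+1}}{w_{k+1}^2}.$$

Hence $m_k\le w_k^2$ and $\sum_{k<K}D_{k+1}/w_k^2\le2$. The definition of $\Lambda$ and the Cauchy–Schwarz inequality then give, with all sums over $1\le k\le K$,

$$\sum h\sqrt{m_k}\le\Lambda,\qquad\sum hm_k\le\Lambda^2,\qquad\sum\sqrt{hD_k}\le\sqrt2\,\Lambda,\qquad\sum D_k\le2\Lambda^2.$$

Telescoping (8),

$$\Delta_K(f)=\sum_{k<K}\mathcal M_k(g_{k+1})+\sum_{k<K}E_k(g_{k+1}).$$

The functions $g_k$ are deterministic, so the terms of the first sum are orthogonal. By Lemma 1(c), this sum has $L^2$ norm at most $C\Lambda\log N/N$. The sign-flip variant adds at most $2\Lambda\sqrt{h/N}$.

By (9), the second sum has norm at most $CL\Lambda\epsilon^2\le CL^3\Lambda^5\log N/N$. ∎

### C.6 Proofs for Section 5

**Lemma 5.** *Suppose $\lambda=0$, or suppose the law of $u\omega$ dominates the measure $u\cdot\rho$ for every $u\in(0,1]$. Then $\|f\|_Q^2\le(1+L+\lambda)\|f\|_\rho^2$.*

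*Proof.* When sampling $Q$, the probability of taking $j$ steps with no jumps is $hL(1-hL)^je^{-jhL^2}$. The outcome is then $\alpha^j\omega$, whose law dominates $\alpha^j\cdot\rho$. Summing over $j$,

$$Q\ge\frac{hL}{1-(1-hL)e^{-hL^2}\alpha}\,\rho\ge\frac{L}{L+L^2+\lambda}\,\rho\ge\frac{\rho}{1+L+\lambda}.$$

So $Q$ is a mixture that gives $\rho$ the weight $1/(1+L+\lambda)$. Use the coefficient $(1+L+\lambda)G$ on this component and zero elsewhere. ∎

*Proof of Corollary 1.* Write $\sigma'(t)=\int S(\xi)e^{\mathrm i\xi t}d\xi$, and let $p(\xi)=1/(\pi(1+\xi^2))$. Then

$$\sigma(a\cdot x)-\sigma(0)=\mathbb E[c\,e_{\xi a}(x)\mid z],\qquad c=\frac{S(\xi)\,|\xi|\,|a|}{\mathrm i\xi\,p(\xi)}.$$

This triple has the required symmetry. Moreover,

$$\mathbb E\big[|c|^2(1+|\omega|^2)\mid z\big]\le\pi\int|S(\xi)|^2(1+\xi^2)^2d\xi<\infty.$$

So Assumption 1 holds after normalization. The density of $u\xi$ is $u/(\pi(u^2+\xi^2))\ge u\,p(\xi)$, so Lemma 5 applies.

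For $v\in L^2(\mathcal D)$, the function $f_v=\mathbb E_z[v(z)\phi_z]$ is represented by $(\omega,v(z)c)$. Thus $\|f_v\|_\rho\le\|v\|_{L^2(\mathcal D)}$. With $v(z)=\ell_z'(\mu_K(\phi_z))$,

$$\big|\mathcal R(\nu_K)-\mathcal R(\mu_K)-\Delta_K(f_v)\big|\le\tfrac L2\,\mathbb E_z\Delta_K(\phi_z)^2.$$

Theorem 2 and Lemma 4 give the first claim. For the second, take $v$ equal to $n$ at one example and zero elsewhere. Its norm is $\sqrt n$. ∎

*Proof of Theorem 3.* Without interaction, $I_k=0$. By (7),

$$\mathbb E\Delta_K(f)^2=\sum_{j<K}\mathbb E\,\mathcal M_{K-1-j}(\mathsf P^jf)^2.$$

(a) Here $\mathsf A_k=\mathsf P$. By Lemmas 1 and 3, the $j$-th term is at most

$$Ch\log^2N\cdot\min\Big\{\frac{e^{8L^2hj}}{N^2},\ \frac{C_0^2e^{-2\kappa hj}}{N}\Big\}.$$

Use $\min(x,y)\le x^\theta y^{1-\theta}$. Since $8L^2\theta-2\kappa(1-\theta)=-\kappa$, the minimum is at most $C_0^2e^{-\kappa hj}N^{-1-\theta}$. Sum over $j$.

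(b) Let $(\omega,G)$ represent $f$, with $\omega\sim\rho$. Let $Y_j^x$ be the chain after $j$ steps from $x$, driven by fresh noise that is shared across all $x$. The map $x\mapsto Y_j^x$ is $(1-\kappa h)^j$-Lipschitz. At step $K-1-j$, use independent copies of the 1-Lipschitz feature

$$\psi(x)=(1-\kappa h)^{-j}e_\omega(Y_j^x).$$

Lemma 1(c) applies to $\mathsf P^jf$ with coefficient $(1-\kappa h)^jG$. Conclude using $h\sum_j(1-\kappa h)^{2j}\le1/\kappa$. ∎

*Proof of Theorem 4.* Here $\mu_K=\mathcal N(0,2I)$, and Lemma 5 gives $\|f\|_Q^2\le2\|f\|_\rho^2$.

(a) The coefficient $G=1$ represents $\cos$. The final positions are centered and jointly Gaussian with variance $2$, so

$$\operatorname{Cov}(\cos X^i,\cos X^j)=e^{-2}\big(\cosh\operatorname{Cov}(X^i,X^j)-1\big)\ge0.$$

The diagonal terms alone contribute $e^{-2}(\cosh2-1)/N\ge1/(3N)$.

(b) Let $q=\lceil e^{\sqrt{\log N}}\rceil\ge3$. Let $d$ be the least integer with $(q/2)^d\ge4N$. Then $d\le C\sqrt{\log N}$ and $(2q)^d\le2q\,4^dN$.

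Give each $\omega\in\mathbb Z^d$ the mass $\rho_\omega=\prod_l(q-|\omega_l|)_+/q^2$. The function

$$\sum_\omega\rho_\omega e^{\mathrm i\omega\cdot x}=\prod_{l\le d}\Big|\frac1q\sum_{j=0}^{q-1}e^{\mathrm ijx_l}\Big|^2$$

is nonnegative and equals $1$ at $x=0$. So every empirical measure on $N$ points satisfies $\sum_\omega\rho_\omega|\nu(e^{\mathrm i\omega\cdot x})|^2\ge1/N$.

We also have $\rho_\omega\le q^{-d}$, $\mu_K(e^{\mathrm i\omega\cdot x})=e^{-|\omega|^2}$, and $\sum_{j\in\mathbb Z}e^{-j^2}<2$. Hence

$$\sum_\omega\rho_\omega\big|(\nu-\mu_K)(e^{\mathrm i\omega\cdot x})\big|^2\ge\frac1N-2\Big(\frac2q\Big)^d\ge\frac1{2N}.$$

There are at most $(2q)^d$ nonzero terms, and the term $\omega=0$ vanishes. So some $\omega\ne0$ contributes at least $1/(2N(2q)^d)$ in expectation.

Consider the functions $\sqrt{\rho_\omega}\cos(\omega\cdot x)/|\omega|$ and $\sqrt{\rho_\omega}\sin(\omega\cdot x)/|\omega|$. Each is represented using coefficients of modulus $1/(2\sqrt{\rho_\omega})$ at $\pm\omega$. So each has $\|f\|_\rho^2\le1/2$ and $\|f\|_Q\le1$. Since $|\omega|^2\le dq^2$, one of them satisfies

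$$\mathbb E\big(\nu(f)-\mu_K(f)\big)^2\ge\frac1{4N(2q)^ddq^2}\ge\frac1{8dq^34^dN^2}\ge N^{-2}e^{-C\sqrt{\log N}}.\qquad∎$$
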